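# Identifying Tag Models from Long-Range Linking Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linking rules supervise a sequence tagger by voting on whether two adjacent elements have the same tag. We let them compare elements a fixed *lag* apart, and ask which sets of lags determine the tag transition matrix, up to relabeling, with no tagging rules and for every parameter value. We assume a Markov chain on $k$ tags with positive transition probabilities, sequences of unrestricted length, and at least two conditionally independent, better-than-chance rules for each lag, including lag 1. The answer depends on whether the links cross. Let $m$ be the largest lag. If some lag lies outside $\{1,m-1,m\}$, then $m\ge 3k+1$ suffices, and no set of lags works unless $m=\Omega(k)$. If all lags lie in $\{1,m-1,m\}$, then no value of $m$ suffices once $k\ge24$. In that case, for all large $m$, the votes determine a stationary chain exactly up to *quantum isomorphism*. How large $m$ must be is not bounded by any computable function of $k$.

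## 1 Introduction

Weak supervision replaces hand-labeled data with heuristic rules whose accuracies must be learned from their own votes. For sequence tagging, Safranchik, Luo, and Bach (2020) introduced *linking rules*, which say that two neighboring tags agree without saying what they are. They combine these with ordinary tagging rules in a *linked hidden Markov model* (linked HMM), and prove that it is generically identifiable when at least one tagging rule is present.

Nothing in the idea of a linking rule requires the two elements to be neighbors. A table cell often has the same type as the cell above it, and a sensor reading often has the same label as the reading one period earlier. Such links raise a question that adjacency hides: *which pairs of elements must the rules compare in order to reveal the whole tag model?*

Two features make this question difficult. First, links never name a tag, so the usual proofs of identifiability, which rely on observations that tell the hidden states apart, have nothing to start from. Second, we want a guarantee for every positive transition matrix. Generic guarantees may omit chains with symmetries, and an ambiguity at such a chain also slows learning at the chains near it.

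One might expect that any rule reaching far enough would do. We show that it matters just as much whether the links can be drawn without crossings. Our contributions are:

- A classification of lag sets. Crossing links of reach at least $3k+1$ identify every positive chain on $k$ tags, and linear reach is necessary. For $k\ge24$, planar links fail at every reach.
- An exact description of what planar links do reveal. For stationary positive chains and sufficiently long reach, it is the transition matrix up to quantum isomorphism, a relation that originated in the study of entangled strategies for nonlocal games.
- An undecidability theorem. No algorithm can decide whether some planar lag set distinguishes two given chains.

The main technical step is to isolate a single transition probability from link statistics. Every step of the chain contributes a factor to every link probability, whether or not that factor is wanted. We show how to cancel the unwanted factors, after which the links act as a small register machine.

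## 2 Linking Rules with Lags

A *linking rule with lag $\ell$* votes SAME, DIFF, or ABS (abstain) on each pair of positions $(t-\ell,t)$. The rules of Safranchik, Luo, and Bach have lag 1.

**Example 1.** A table with three columns is read row by row. A rule with lag 3 can vote SAME when a cell is formatted like the one above it:

| *In:* | Ada | London | 1843 | Alan | Leeds | 1950 |
|---|---|---|---|---|---|---|
| *Out:* | | | | SAME | SAME | SAME |

Adjacent links can miss almost everything about a chain.

**Example 2.** Suppose every tag repeats with the same probability $p$. Then the events $y_{t-1}=y_t$ are independent with probability $p$, whatever the other transition probabilities are. For $k\ge3$, a continuum of chains therefore produces the same adjacent votes.

### Planar and Crossing Lags

A *lag set* is a finite set $S$ of positive integers that contains 1. Its *reach* is $m=\max S$, and we assume $m\ge2$. We call $S$ *planar* if $S\subseteq\{1,m-1,m\}$, and *crossing* otherwise.

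**Example 3.** Wind the sequence around a cylinder, with $m$ elements per turn. Links of lag 1 follow the winding, links of lag $m$ are vertical, and links of lag $m-1$ add one diagonal to each square. None of these cross. For $m\ge4$, a link of lag 2 jumps over a vertical line, so $\{1,2,m\}$ is a crossing set.

## 3 Linked Hidden Markov Models with Lags

### Setup

The tags $y_1,y_2,\ldots$ form a Markov chain on $[k]=\{1,\ldots,k\}$, where $k\ge2$ is known. It has initial distribution $\pi$ and transition matrix $A$. The chain is *positive* if $A(u,v)>0$ for all $u,v$. A *link* is a pair $e=(t-\ell,t)$ with $\ell\in S$. It *holds* if $y_{t-\ell}=y_t$.

### Joint Distribution

We keep the noise model of the linked HMM. On each link of its lag, rule $j$ votes with probability $\beta_j\in(0,1]$, and a vote is correct with probability $\alpha_j\in(1/2,1]$. All votes are independent given the tags. Each lag in $S$ has at least two rules, all accuracies and propensities are unknown, and there are no tagging rules. We are given the distribution of the votes for sequences of every length.

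Two chains are *$S$-equivalent* if the indicators of the links that hold have the same joint distribution under both. Lemma 1 in Appendix A shows that two models with positive chains produce the same votes exactly when their rule parameters agree and their chains are $S$-equivalent. The remaining question is therefore about the chain.

### Identifiability

We say that $S$ *identifies $k$-tag chains* if any two $S$-equivalent positive chains on $k$ tags have the same transition matrix up to a permutation of the tags. The initial distributions are arbitrary. They cannot always be recovered, since they have no effect on the links when all entries of $A$ equal $1/k$.

**Theorem 1.** Let $S$ be a lag set with reach $m$.

(a) If $S$ is crossing and $m\ge3k+1$, then $S$ identifies $k$-tag chains.

(b) If $S$ is planar and $k\ge24$, then $S$ does not identify $k$-tag chains.

(c) There is an absolute constant $c>0$ such that, for all large $k$, no $S$ with $m\le ck$ identifies $k$-tag chains.

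The counterexamples in (b) and (c) have symmetric transition matrices and uniform initial distributions. They apply even to noiseless rules.

### What Planar Links Determine

A *quantum permutation matrix* is a square matrix whose entries are orthogonal projections in a nonzero unital $C^*$-algebra, with every row and column summing to the identity. Real matrices $A$ and $A'$ are *quantum isomorphic* if $UA=A'U$ for some quantum permutation matrix $U$. Requiring scalar entries gives ordinary relabeling.

**Theorem 2.** Stationary positive chains with quantum isomorphic transition matrices are $S$-equivalent for every planar $S$. Conversely, for each $k$ there is an $M\ge2$ such that, for every planar $S$ of reach at least $M$, any two $S$-equivalent positive chains on $k$ tags have quantum isomorphic transition matrices.

Let $M(k)$ be the least such $M$. It is the reach beyond which planar links have nothing more to reveal about stationary chains.

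**Theorem 3.** Given two positive, symmetric, rational transition matrices with uniform initial distributions, it is undecidable whether some planar lag set distinguishes the two chains. Moreover, $M(k)$ is not bounded above by any computable function.

Thus the lag set $\{1,m\}$ needs an uncomputably large reach to attain even its imperfect limit. Adding lag 2 gives full identifiability at $m=3k+1$.

The proofs are in Appendix A. In outline, we cut the sequence into rows of length $m$ and treat each row as the state of a machine. Vertical links carry tags from one row to the next, and adjacent links copy and compare them. Together they can weight two neighboring registers by a transition probability, which lets the machine evaluate any planar network of transition probabilities. A crossing lag adds the ability to swap registers, and then the machine can read the whole matrix.

## 4 Consequences

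**One long lag leaves finitely many candidates.** The continuum of Example 2 disappears well before reach $M(k)$ is known to be attained. For any lag set of reach $m\ge2k+3$, two $S$-equivalent positive chains have the same multiset of transition probabilities (Corollary 1 in Appendix A).

**The ambiguity affects nearby chains.** Let $A$ and $A'$ be the pair constructed for Theorem 1(b). Their entries are at least $1/(2k)$, and every relabeling of $A'$ differs from $A$ by at least $1/(2k)$ in some entry. Let $B$ be any transition matrix whose entries are within $\eta$ of those of $A$, and start all three chains uniformly.

Each row of $B$ has $\chi^2$-divergence at most $2k^2\eta^2$ from the corresponding row of $A$. Hence the Kullback–Leibler divergence between their tag distributions on $N$ tokens is at most $2k^2\eta^2N$. Planar votes are a randomized function of the tags, and they have the same distribution under $A$ and $A'$. By Pinsker's inequality, distinguishing $B$ from $A'$ with constant advantage takes $\Omega(1/(k\eta)^2)$ tokens. This bound diverges as $\eta\to0$, although $B$ and $A'$ stay a fixed distance apart.

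## 5 Related Work

We review the work that is closest in its question or its method.

**Identifiability of Label Models and HMMs** Estimating source accuracies from agreements goes back to Dawid and Skene (1979), and Lemma 1 is a variant of the moment arguments used in weak supervision (Ratner et al. 2019). The identifiability theorem of Safranchik, Luo, and Bach (2020) builds on Allman, Matias, and Rhodes (2009). Huang et al. (2016) and Sharan et al. (2017) show that logarithmic windows identify generic HMMs, and Zubia and Jansen (2026) study the computational complexity of HMM identification. These works fix the observation model, whereas we ask how to choose it. Long-range dependencies between tags also appear in supervised skip-chain models (Sutton and McCallum 2004).

**Learning from Equalities** Pairwise same/different labels have been used to train classifiers (Hsu et al. 2019). Micali and Zhu (2016) reconstruct local structure from *anonymous walks*, which reveal all equalities among the visited states. Tönshoff et al. (2023) use equalities and adjacencies within a sliding window, and compare their power with the Weisfeiler–Leman hierarchy. To our knowledge, the dependence on which lags are observed has not been characterized before.

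**Homomorphism Counts** Quantum isomorphism is due to Atserias et al. (2019). Mančinska and Roberson (2020) characterized it by homomorphism counts from all planar graphs, and deduced that there is no computable bound on the graphs that must be checked. Cai and Young (2023) extended the characterization to weighted, directed targets, and Cai, Maran, and Young (2026) found a related barrier in counting complexity. We use the characterization as a black box.

Link probabilities directly give only the counts of graphs traced by a single directed walk around a cylinder. Our new step is to show that, for positive stochastic matrices, these determine all planar counts, and that one crossing lag of linear reach determines the matrix. The operators $J_i$ and $\Delta_{i,i+1}$ below come from the Potts model transfer matrix (Temperley and Lieb 1971). Polynomial interpolation is standard in counting complexity (Dyer and Greenhill 2000). The sweep in Lemma 7 is a version of the planar decompositions of Mančinska and Roberson and of Cai and Young.

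## 6 Conclusion

Linking rules with no tagging rules can identify every positive transition matrix. For $k\ge24$, this requires the links to cross, and crossing links of reach $3k+1$ are enough. Planar links stop at quantum isomorphism.

Several questions remain open. We do not determine the best constant in the linear reach, or the smallest $k$ for which planar links fail. Our positive results do not cover zero transition probabilities or a single rule of unknown accuracy per lag. They also give no efficient estimator: the only bound we obtain on the necessary sequence length is exponential in $m$.

## A Proofs of Identifiability and Its Limits

We first remove the noise and express link probabilities as homomorphism counts. We then build the register machine, and finally prove the three theorems.

For a directed multigraph $F$, with loops allowed, and a $k\times k$ matrix $A$, define

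$$\hom(F,A)=\sum_{x:V(F)\to[k]}\ \prod_{(a,b)\in E(F)}A(x_a,x_b).$$

We identify a simple graph $G$ with its adjacency matrix. Then $\hom(F,G)$ is zero if $F$ has a loop, and otherwise counts homomorphisms from the underlying simple graph of $F$. We use three published results.

**Fact 1** (Cai and Young 2023, Theorem 1; Mančinska and Roberson 2020 for graphs). Two real $k\times k$ matrices are quantum isomorphic if and only if they have the same value of $\hom(F,\cdot)$ for every planar $F$.

**Fact 2** (Atserias et al. 2019, using Slofstra 2020). There are two nonisomorphic, quantum isomorphic graphs on 24 vertices. Quantum isomorphism of graphs is undecidable. Our notion is the one they call quantum commuting isomorphism.

**Fact 3** (Cai, Fürer, and Immerman 1992, combined with Dvořák 2010). For every $w$ there are two nonisomorphic graphs, with the same number $O(w)$ of vertices, that have equal homomorphism counts from all graphs of treewidth at most $w$.

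### From Votes to Homomorphism Counts

**Lemma 1.** Two models with positive chains have the same vote distribution if and only if they have the same $\alpha_j$ and $\beta_j$ and their chains are $S$-equivalent.

*Proof.* The "if" direction is immediate. For the converse, $\beta_j$ is determined by the rate of abstention. Code the vote $\lambda_{j,e}$ of rule $j$ on link $e$ as $+1$, $-1$, or $0$ for SAME, DIFF, or ABS. Let $\sigma_e=1$ if $e$ holds and $\sigma_e=-1$ otherwise. Then

$$\mathbb E[\lambda_{j,e}\mid y]=g_j\sigma_e,\qquad g_j=\beta_j(2\alpha_j-1)>0.$$

For distinct rules $i,j$ of the same lag, $\mathbb E[\lambda_{i,e}\lambda_{j,e}]=g_ig_j$.

Some link $e$ of that lag lies on a cycle of links, because a longer link closes a path of adjacent ones. Let $C$ be the rest of the cycle. If all links in $C$ hold, then so does $e$, and this event has positive probability. Thus $\mathbb E[\sigma_e\prod_{f\in C}(1+\sigma_f)]>0$, and so $\mathbb E[\sigma_e\prod_{f\in C'}\sigma_f]\ne0$ for some $C'\subseteq C$.

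Choose one rule for each $f\in C'$, and let $Z$ be the product of their votes. The observable moments $\mathbb E[\lambda_{i,e}Z]$ and $\mathbb E[\lambda_{j,e}Z]$ are nonzero, and their ratio is $g_i/g_j$. Hence every $g_j$ and $\alpha_j$ is determined. Dividing moments of votes by the appropriate $g_j$ now gives all moments of the $\sigma_e$. □

**Lemma 2.** Consider two stationary positive chains with matrices $A$ and $A'$. They are $S$-equivalent if either of the following holds:

1. $S$ is planar, and $\hom(F,A)=\hom(F,A')$ for all planar $F$.
2. $\hom(F,A)=\hom(F,A')$ for all $F$ of treewidth at most $m$.

*Proof.* By inclusion–exclusion, it suffices to compare the probabilities that all links in a finite set $Q$ hold. Take a directed path $1\to2\to\cdots\to T$ containing the ends of these links, and identify the two ends of each link in $Q$. Call the result $F_Q$. Under a uniform initial distribution, the probability is $\hom(F_Q,A)/k$. Shifting $Q$ to the right by $t$ positions and letting $t\to\infty$ gives the stationary probability.

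Apart from loops and parallel edges, $F_Q$ is a minor of the graph $\Gamma_S$ on the integers that joins two integers when their difference lies in $S$. Finite subgraphs of $\Gamma_S$ have treewidth at most $m$, using the bags $\{t,\ldots,t+m\}$. This proves case 2.

For case 1, take the triangular lattice on $\mathbb Z^2$ with steps $(1,0)$, $(0,1)$, and $(-1,1)$. The map $(i,r)\mapsto i+rm$ sends these steps to $1$, $m$, and $m-1$, and its kernel is generated by $(m,-1)$. So $\Gamma_S$ embeds in the quotient of the plane by that translation. This quotient is a cylinder, which embeds in the plane. □

For a simple graph $G$ on $[k]$, let $\delta(u,v)=\mathbb 1[u=v]$ and define

$$A_G(u,v)=\frac{1+G(u,v)+\delta(u,v)\,(k-\deg u)}{2k}.\tag{1}$$

This matrix is symmetric and stochastic, with entries at least $1/(2k)$. Its stationary distribution is uniform. Two matrices $A_G$ and $A_H$ agree up to a permutation exactly when $G$ and $H$ are isomorphic.

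**Lemma 3.** Let $\mathcal C$ be the class of planar directed multigraphs, or the class of those with treewidth at most $w$, where $w\ge1$. Graphs $G,H$ on $[k]$ have the same counts from $\mathcal C$ if and only if $A_G,A_H$ do.

*Proof.* In addition to (1), we have $G(u,v)=(1-\delta(u,v))(2kA_G(u,v)-1)$. Substitute either identity at every edge of $F$ and expand. This writes a count for one matrix as a linear combination of counts for the other, with coefficients that do not depend on $G$. The multigraphs that occur arise by deleting edges, identifying the ends of edges, and attaching pendant edges, the last of which accounts for $\deg u$. These operations preserve $\mathcal C$. □

### A Register Machine Built from Links

For Lemmas 4–7, fix two $S$-equivalent positive chains $(\pi,A)$ and $(\pi',A')$, and put $n=m-1$. Number the positions from 0 and cut the sequence into rows of length $m$. We will require all rows to begin with the same tag $o$, the *anchor*. The rest of a row is a word $x\in[k]^n$.

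An *operator* $X$ is a family of real matrices $X_o$, one for each $o\in[k]$, with products taken separately for each $o$. Its *value* is

$$\operatorname{val}(X)=\sum_o\pi_o\,\mathbf 1^\top X_o\mathbf 1.$$

If $X$ does not depend on $o$, this is just the sum of its entries. We use the following operators on $\mathbb R^{[k]^n}$:

- $W$ is diagonal, with entries $A(o,x_1)A(x_1,x_2)\cdots A(x_{n-1},x_n)A(x_n,o)$.
- $J_i$ has entry 1 at $(x,x')$ if $x$ and $x'$ agree outside site $i$, and entry 0 otherwise.
- $\Delta_{i,i+h}$ is diagonal, with entries $\mathbb 1[x_i=x_{i+h}]$. We allow it when $1\le i<i+h\le n$ and either $h\in S$ or $m-h\in S$.

Each has a counterpart for the second chain, obtained by replacing $A$ with $A'$. Let $\mathfrak A$ be the unital real algebra generated by these *pairs* of operators. We name a pair by its first member, and evaluate its second member using $\pi'$.

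**Lemma 4.** The two members of every pair in $\mathfrak A$ have the same value.

*Proof.* Consider a product $WG_1WG_2\cdots G_{R-1}W$, where each $G_r$ is $I$, some $J_i$, or an allowed $\Delta_{i,i+h}$. Its value is the probability that $y_0=y_m=\cdots=y_{Rm}$ and that, for each $r$, the words $x,x'$ in rows $r$ and $r+1$ satisfy $G_r(x,x')=1$.

This event says that a certain set of links holds. For $I$ and $J_i$, these are links of lag $m$. For $\Delta_{i,i+h}$, we impose $x=x'$ together with either $x_i=x_{i+h}$, a link of lag $h$, or $x_{i+h}=x'_i$, a link of lag $m-h$. So the two values agree on such products.

By positivity, there is a polynomial $p$ with $p(0)=0$ that equals 1 at every diagonal entry of $W$, for both chains. In any product of generators, insert $I=p(W)$ at both ends and between consecutive factors. Expanding gives a linear combination of products of the above form, with the same coefficients for both chains. □

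Next we store $r\le n$ tags, called *registers*, in one row. For a composition $b=(b_1,\ldots,b_r)$ of $n$ into positive parts, let $\iota_b:\mathbb R^{[k]^r}\to\mathbb R^{[k]^n}$ send the basis vector $(u_1,\ldots,u_r)$ to the word in which each $u_j$ is repeated $b_j$ times. Then $\iota_b^\top\iota_b=I$. The projection $P_b=\iota_b\iota_b^\top$ is a product of operators $\Delta_{i,i+1}$, so it lies in $\mathfrak A$.

Call a pair of operators from $r$ registers to $r'$ registers *available* if it equals $\iota_{b'}^\top Y\iota_b$ for some $Y\in\mathfrak A$ and compositions $b,b'$ with $r,r'$ parts.

**Lemma 5.**

1. Available pairs are closed under products and linear combinations, and their two members have the same value.
2. Any function of finitely many available diagonal pairs, applied entry by entry, is available.
3. Provided that at most $n$ registers are used, the following are available: copying a register; merging two neighbors, with weight 0 unless they are equal; inserting a register that ranges over all tags next to an existing one; and summing out a register that has a neighbor.

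*Proof.* Suppose $b'$ is obtained from $b$ by moving a boundary site $i$ from a block of size at least two into the neighboring block. Then $P_{b'}J_iP_b=\iota_{b'}\iota_b^\top$, because $J_i$ frees site $i$ and $P_{b'}$ forces it to match its new block. Such moves connect all compositions with the same number of parts. Hence $\iota_{b'}\iota_b^\top\in\mathfrak A$ for any two of them.

We can therefore change the compositions that represent an available pair, which gives closure under products and linear combinations. The operator $\iota_{b'}^\top Y\iota_b$ has the same value as $P_{b'}YP_b$, so Lemma 4 completes part 1.

For part 2, only finitely many tuples of diagonal entries occur in the two chains. On these tuples, any function agrees with a polynomial.

For part 3, copying is $\iota_{b'}^\top\iota_b$, where $b'$ splits one block of $b$, and merging is its transpose. Taking $Y$ to be the product of the $J_i$ over one block *refreshes* that register, meaning that it applies the all-ones matrix to it. To insert a register, copy and then refresh one copy. To sum one out, refresh it and then merge it with a neighbor. □

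Merging followed by copying tests whether two neighbors are equal. The next lemma is the key step: it extracts one transition probability from the product $W$.

**Lemma 6.** If $m\ge r+2k+1$, then the diagonal operators on $r$ registers with entries $A(u_j,u_j)$, for $j\le r$, and $A(u_j,u_{j+1})$, for $j<r$, are available.

*Proof.* For $d\ge1$, define

$$\varphi_d(u,v)=\frac{A^d(u,v)}{A(u,u)^{d-1}A(u,v)},$$

where $A^d$ is the matrix power. We first show that $\varphi_d(u_j,u_{j+1})$ is available on $r$ registers whenever $r+d-1\le n$. This is trivial for $d=1$.

For $d\ge2$, choose $b$ with $b_j\ge d$. Form $b'$ by replacing $b_j$ with $b_j-d+1$ followed by $d-1$ parts equal to 1. The diagonal operators $W_b=\iota_b^\top W\iota_b$ and $W_{b'}=\iota_{b'}^\top W\iota_{b'}$ are available, and so is $W_b^{-1}$ by Lemma 5(2).

Write $u=u_j$ and $v=u_{j+1}$. Insert registers $s_1,\ldots,s_{d-1}$ between them, apply $W_{b'}$, sum out the inserted registers, and apply $W_b^{-1}$. All factors involving the anchor or the other blocks cancel. What remains is multiplication by

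$$\sum_{s_1,\ldots,s_{d-1}}\frac{A(u,u)^{b_j-d}\,A(u,s_1)A(s_1,s_2)\cdots A(s_{d-1},v)}{A(u,u)^{b_j-1}\,A(u,v)}=\varphi_d(u,v).$$

By copying a register, applying this operator to the two copies, and merging them, we also obtain $\varphi_d(u_j,u_j)$ whenever $r+d\le n$. Since $n\ge r+2k$, both kinds of operator are available for all $d\le2k$.

It remains to recover $A$ from these quantities by a rule common to both chains. By the Cayley–Hamilton theorem, each sequence $(\varphi_d(u,v))_{d\ge1}$ satisfies a monic linear recurrence of order $k$. The difference of two such sequences, from either chain, satisfies one of order $2k$. So two of them that agree for $d\le2k$ agree for all $d$.

Since $A$ is positive and stochastic, $A^d(u,v)\to\mu_v>0$, where $\mu$ is the stationary distribution. Therefore

$$A(u,u)=\lim_{d\to\infty}\varphi_d(u,v)^{-1/d},\qquad \mu_v=\lim_{d\to\infty}A(v,v)^d\,\varphi_d(v,v),$$

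$$A(u,v)=\frac{\mu_v}{\lim_{d\to\infty}A(u,u)^{d-1}\varphi_d(u,v)}.$$

The first formula also applies when $u=v$. Thus $A(v,v)$ is a function of $(\varphi_d(v,v))_{d\le2k}$, and $A(u,v)$ is a function of $(\varphi_d(u,v),\varphi_d(v,v))_{d\le2k}$. The same functions work for $A'$, so Lemma 5(2) applies. □

**Corollary 1.** If $m\ge2k+3$, then $S$-equivalent positive chains have the same multiset of transition probabilities.

*Proof.* On two registers, the diagonal operator $\mathbb 1[A(u_1,u_2)=a]$ is available for every real $a$. Its value is the number of entries equal to $a$. □

**Lemma 7.** For each $k$ and each planar $F$, there is an $m_0$ such that, whenever $S$ has reach at least $m_0$, any two $S$-equivalent positive chains on $k$ tags satisfy $\hom(F,A)=\hom(F,A')$.

*Proof.* Given enough room, we can apply the matrix $A$ or $A^\top$ to a register. To do so, insert a new register on its right or left, weight the two by Lemma 6, and sum out the old one.

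Draw $F$ in the plane with polygonal edges and no crossings. Mark one point in the interior of a segment of each edge. Arrange that all vertices, bends, and marks have distinct heights. Sweep a horizontal line upward, keeping one register for each point where it meets the drawing, in left-to-right order. Keep one spare register at the far left.

At a vertex or bend, the segments arriving from below are consecutive, since the drawing has no crossings. Merge their registers into one, or insert a register if no segment arrives. Then copy it so that each segment leaving upward has one register, or sum it out if no segment leaves. At a mark, apply $A$ or $A^\top$ according to the direction of the edge.

Each part of an edge, on either side of its mark, carries the tag of its endpoint. Each edge contributes its transition probability once, and each vertex is summed over once. The product of all these operations is therefore $\hom(F,A)\,I$ on the spare register, and its value is $k\hom(F,A)$.

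The number $r$ of registers used depends only on the drawing. For $m\ge m_0=r+2k+1$, the product is available, and Lemma 5(1) gives the claim. □

### Proofs of the Theorems

*Proof of Theorem 1.* (a) Consider two $S$-equivalent positive chains. Since $S$ is crossing, it contains a lag $\ell$ with $2\le\ell\le m-2$. Put $h=\min(\ell,m-\ell)$. Then $2\le h\le m/2$, and the operators $\Delta_{i,i+h}$ lie in $\mathfrak A$.

On $k+1$ registers, choose a composition with $b_{j+1}=h-1$. This is possible because $k+h\le m$. If $i$ is the last site of block $j$, then $i+h$ is the first site of block $j+2$. So the test $u_j=u_{j+2}$ is available.

We can now swap two neighbors $(u,v)$ among $k$ registers. Insert a register to get $(u,v,s)$, test $u=s$, and sum out the first of the three. The result is $(v,u)$.

Since $m\ge3k+1$, Lemma 6 applies with $r=k$. Using swaps, the diagonal operators $A(u_i,u_j)$ and $\mathbb 1[u_i=u_j]$ are available for all $i,j\in[k]$. By Lemma 5(2), so is the pair of diagonal operators with entries

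$$\mathbb 1\big[u_1,\ldots,u_k\text{ are distinct, and }B(u_i,u_j)=A(i,j)\text{ for all }i,j\big],$$

where $B=A$ for the first member and $B=A'$ for the second. The first member has positive value, as $u=(1,\ldots,k)$ shows. Hence so does the second. Any tuple contributing to its value is a permutation that carries $A$ to $A'$.

(b) Take the two graphs of Fact 2 and add isolated vertices until each has $k$ vertices, obtaining $G$ and $H$. They remain nonisomorphic. Their planar counts agree by Fact 1: counts multiply over the components of $F$, and the padding changes only the count from a single vertex, equally for both. By Lemmas 3 and 2, the stationary chains $A_G$ and $A_H$ are $S$-equivalent for every planar $S$.

(c) Choose $c>0$ so that, for all large $k$, the graphs of Fact 3 with $w=\lfloor ck\rfloor$ have at most $k$ vertices. Pad them as in (b), and apply Lemmas 3 and 2 for treewidth $w$. □

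*Proof of Theorem 2.* The first statement follows from Fact 1 and Lemma 2.

For the second, regard $\hom(F,A)-\hom(F,A')$ as a polynomial in the $2k^2$ entries of $A$ and $A'$. By Hilbert's basis theorem, the ideal generated by these polynomials, over all planar $F$, is generated by those of finitely many $F_1,\ldots,F_q$. Let $M$ be the largest of their bounds $m_0$ from Lemma 7.

If two positive chains are $S$-equivalent and the reach is at least $M$, then these $q$ polynomials vanish at $(A,A')$. Hence all of the polynomials vanish, and Fact 1 shows that $A$ and $A'$ are quantum isomorphic. □

*Proof of Theorem 3.* Let $G$ and $H$ be graphs with the same number $k\ge2$ of vertices. By Fact 1 and Lemma 3, they are quantum isomorphic exactly when $A_G$ and $A_H$ are. By Theorem 2, this happens exactly when no planar lag set distinguishes the two stationary chains. Fact 2 now gives undecidability.

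For a *fixed* $S$, equivalence of rational chains is decidable. The link indicators ending at position $t$ are a function of the last $\min(t,m+1)$ tags, which form a Markov chain with at most $N=k+k^2+\cdots+k^{m+1}$ states. Equality of the two output distributions is thus an equivalence problem for finite probabilistic automata, and it is settled by sequences of length at most $2N$ (Tzeng 1992).

Suppose that $M(k)\le f(k)$ for a computable function $f$. By Theorem 2, we could decide whether $G$ and $H$ are quantum isomorphic by testing $A_G$ and $A_H$ for $\{1,f(k)\}$-equivalence. This contradicts Fact 2. □
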